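# Exact convergence exponents of Mann-type and proximal iterations in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Euclidean space of dimension at least two, the worst-case residual of Mann's iteration after $n$ steps has order $n^{-1/2}$. We show that curvature usually improves this exponent, and we compute the improvement. To each point of a Hadamard manifold of dimension $D\ge2$ we attach an order of rotational symmetry $\kappa\geq3$, read from the curvature tensor and its derivatives. If $\kappa$ has a finite maximum $k$ on a compact convex set, attained at an interior point, then the worst-case residual over all nonexpansive self-mappings has exact order $n^{-1/2-1/(2k)}$. This holds for the Mann and PJ iterations with one mapping and constant parameters, and for the proximal point algorithm with constant step and a resolvent defined on the whole set. For generic complete metrics of negative curvature and sets with nonempty interior, the exponent is $5/8$ when $D=3$, and in general it exceeds $1/2$ by an amount of order $1/\log D$. For these metrics, the even Picard iterates of every nonexpansive self-mapping of a closed convex set converge whenever a fixed point exists.

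Key Words: Hadamard manifold, Nonexpansive mapping, Asymptotic regularity, Curvature tensor, Proximal point algorithm.

2020 Mathematics Subject Classification: Primary 47J26; Secondary 47H09, 53C20, 65K10.

## 1 Introduction

Let $M$ be a smooth Hadamard manifold of dimension $D\ge2$, let $C\subset M$ be nonempty, compact and geodesically convex, and let $T:C\to C$ be nonexpansive. We study the speed of iterative methods for the problem

$$\text{find } x\in C \text{ with } Tx=x. \tag{1}$$

Write $T_ax=\exp_x(a\exp_x^{-1}Tx)$. The iteration of Mann [15], studied on Hadamard manifolds by Li, López and Martín-Márquez [12], reads

$$x_{n+1}=T_ax_n,\qquad 0<a<1. \tag{2}$$

Khan, Abbas and Ciobanescu [10] proved the convergence of a four-step method, the PJ iteration. For one mapping and constant parameters $a,b,c\in(0,1)$ it is

$$w_n=T(T_cx_n),\qquad z_n=T(T_bw_n),\qquad y_n=T(T_az_n),\qquad x_{n+1}=Ty_n. \tag{3}$$

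They compared its speed numerically with that of other schemes in the hyperbolic space $\mathbb H^3$. Both (2) and (3) have the form

$$x_{n+1}=T_{a_{L-1}}\circ\cdots\circ T_{a_0}(x_n),\qquad a_i\in(0,1]\text{ not all equal to }1, \tag{4}$$

where (3) corresponds to $(c,1,b,1,a,1,1)$. We measure the speed of (4) by

$$\rho_n(C)=\sup\{d(x_n,Tx_n):\ T:C\to C\text{ nonexpansive},\ x_0\in C\}.$$

The bound $\rho_n=O(n^{-1/2})$ in normed spaces is due to Baillon and Bruck [1] and to Cominetti, Soto and Vaisman [4]. Foglia and Colao [7] give the same bound in CAT(0) spaces. For the proximal point algorithm in Hilbert spaces it goes back to Brézis and Lions [2], and Gu and Yang [8] found the exact constant. Slow rotations of the plane show that the exponent $1/2$ cannot be improved in these classes of spaces.

A given manifold, however, usually has no rotations. Generic manifolds do not even have proper totally geodesic submanifolds of dimension at least two; see Murphy and Wilhelm [17] for $D\geq4$ and Lytchak and Petrunin [14] in general. These rigidity results are qualitative. To our knowledge, the worst-case exponent on an individual manifold without such symmetry has not been determined.

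The purpose of this paper is to determine it. Let $\kappa$ be the order of symmetry defined in Section 2. If $k=\max_C\kappa$ is finite and is attained in the interior of $C$, we prove that

$$\rho_n(C)\asymp n^{-\frac12-\frac1{2k}}.$$

The exponent is thus the same for all the schemes (4), and it is set by the manifold. On sets with nonempty interior it equals $1/2$ in $\mathbb H^3$, $5/8$ for a generic complete negatively curved metric in dimension three, and $2/3$ on a surface whose curvature has no critical point. The main tool expresses inner products of curvature terms, to any prescribed order, as differences of functions that decrease under every nonexpansive mapping. No smoothness of the mapping is needed. We also obtain a convergence theorem for Picard iterates on generic manifolds, and we apply the method to inclusion problems.

## 2 Preliminaries

Convexity always means geodesic convexity. The metric tensor is denoted by $g$ and the curvature tensor by $R$.

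**Proposition 1.** [3, 18] *The functions $d$ and $d^2$ are convex on $M\times M$. The function $d^2$ is smooth, and $\operatorname{Hess}d^2(\cdot,y)\ge2g$. If $z=\exp_x(t\exp_x^{-1}y)$ with $t\in[0,1]$, then*

$$d^2(w,z)\le(1-t)d^2(w,x)+t\,d^2(w,y)-t(1-t)d^2(x,y). \tag{5}$$

*For all $p,x,y\in M$,*

$$|\exp_p^{-1}x-\exp_p^{-1}y|\le d(x,y). \tag{6}$$

*The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive.*

When $x,y$ lie within distance $r$ of $p$, the two sides of (6) agree up to a factor $1+O(r^2)$, uniformly on compact sets. A nonexpansive self-mapping $V$ of $C$ extends to $M$ as $V\circ P_C$. Its fixed point set is convex, and by Brouwer's theorem it is nonempty when $C$ is compact.

**Definition 1.** *Curvature monomials* are defined recursively. A vector variable is a monomial. If $j\geq0$ and $w_1,\dots,w_{j+3}$ are monomials in disjoint sets of variables, then so is

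$$(\nabla^j_{w_1,\dots,w_j}R)(w_{j+1},w_{j+2})w_{j+3}.$$

A *curvature form* is the inner product of two monomials in disjoint sets of variables. The *degree* of a monomial or form is its number of variables.

Monomials and forms are multilinear on each tangent space. Up to renaming variables, there are finitely many of each degree.

**Definition 2.** For a 2-plane $\Pi\subset T_pM$, let $\kappa(p,\Pi)$ be the least integer $k$ such that some curvature form of degree $k+2$, restricted to $\Pi$, is not invariant under the rotation group of $\Pi$. Put $\kappa(p,\Pi)=\infty$ if there is no such $k$. The *order of symmetry* at $p$ is

$$\kappa(p)=\max_\Pi\kappa(p,\Pi).$$

The condition $\kappa(p,\Pi)\le k$ is open and the Grassmannian is compact. Hence the maximum exists and $\kappa$ is upper semicontinuous. The only forms of degree at most four are $g$ and $\langle R(\cdot,\cdot)\cdot,\cdot\rangle$. They are rotation invariant on every plane, so $\kappa\ge3$.

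In normal coordinates at $p$, we write $g_x(u,v)=\langle G_xu,v\rangle$ and denote the Christoffel symbols by $\Gamma_x(u,v)$. The next lemma records standard tensor calculus in the form needed below.

**Lemma 1.**

1. *If $v$ is any variable of a curvature form $I$, then $I=\langle v,w\rangle$, where $w$ is a linear combination of monomials in the other variables.*
2. *The homogeneous Taylor terms of $G_xu$, $G_x^{-1}u$ and $\Gamma_x(u,v)$ are linear combinations of monomials evaluated at $u$ (and $v$) and copies of $x$.*

*Proof.* For the first assertion, use induction on the highest derivative of $R$ occurring in $I$. Passing one at a time through the tensors that enclose $v$, we reduce to the form

$$\langle(\nabla^j_{v_1,\dots,v_j}R)(v_{j+1},v_{j+2})v_{j+3},v_{j+4}\rangle.$$

The symmetries of $R$ settle the last four variables, and the second Bianchi identity settles $v_j$. By the Ricci identity, permuting $v_1,\dots,v_j$ only adds curvature forms involving derivatives of lower order, to which the induction hypothesis applies.

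For the second assertion, $g_x(u,v)=\langle Y_u(1),Y_v(1)\rangle$, where $Y_u$ is the Jacobi field along $\exp_p(tx)$ with $Y_u(0)=0$ and $Y_u'(0)=u$. In a parallel frame, the coefficient of the Jacobi equation has Taylor series $\sum_j\frac{t^j}{j!}(\nabla^j_{x,\dots,x}R)(\cdot,x)x$. Solving recursively shows that the Taylor terms of $g_x(u,v)$ are combinations of curvature forms. Now use the first assertion, the Neumann series for $G_x^{-1}$, and Koszul's formula. $\square$

**Definition 3.** [11, 13] A multivalued vector field $A$ is *monotone* if

$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0\qquad\text{for } u\in A(x),\ v\in A(y).$$

For $\lambda>0$, its *resolvent* is defined by $J^A_\lambda x=y\iff\exp_y^{-1}x\in\lambda A(y)$.

The resolvent of a monotone field is single-valued and nonexpansive on its domain [13].

## 3 Main results

The letter $c$ denotes positive constants that may change from line to line. They may depend on $M$, $C$, $k$ and the parameters in (4), but not on the mapping, the initial point or $n$.

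**Theorem 1.** *Let $C$ be a nonempty compact convex subset of $M$, let $k\ge3$ be an integer, and fix a scheme (4).*

1. *If $\kappa(p)\le k$ for all $p\in C$, then $\rho_n(C)\le c\,n^{-\frac12-\frac1{2k}}$ for all $n\ge1$.*
2. *If $\kappa(p)\ge k$ at some interior point $p$ of $C$, then $\rho_n(C)\ge c\,n^{-\frac12-\frac1{2k}}$ for all large $n$.*

We first develop the tools for the upper bound.

**Definition 4.** An *energy* is a smooth convex function $E:M^{m+1}\to[0,\infty)$ with two properties.

1. $E(Vy_0,\dots,Vy_m)\le E(y_0,\dots,y_m)$ for every nonexpansive $V:M\to M$.
2. There are constants $c_{ab}$ such that, at every $p\in M$,
$$E(\exp_pv_0,\dots,\exp_pv_m)=\sum c_{ab}\langle v_a,v_b\rangle+O(|v|^3).$$

Each $d^2(y_a,y_b)$ is an energy. The class is closed under nonnegative linear combinations, identification of variables, and addition of unused variables.

**Proposition 2.** *For every curvature form $I$ of degree $m$ and every integer $\nu\geq2$, there are energies $E^+,E^-$ such that, uniformly on compact sets,*

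$$I(\exp_{y_0}^{-1}y_1,\dots,\exp_{y_0}^{-1}y_m)=E^+(y)-E^-(y)+O\big(\max_a d(y_0,y_a)^{\nu+1}\big).$$

*Proof.* Use the variables $p=y_0$ and $v_a=\exp_p^{-1}y_a$. Write $F\equiv F'$ if the Taylor polynomials of degree $\nu$ at $v=0$ agree for every $p$. Let $\mathcal B$ be the class of smooth functions, in any number of variables, that are equivalent to a difference of energies. It is closed under linear combinations. By Taylor's theorem, it suffices to show $I\in\mathcal B$.

Call a smooth map $\phi(p;v)\in T_pM$ with $\phi(p;0)=0$ *admissible* if substituting $z=\phi(p;v)$ into any function of $\mathcal B$ gives a function of $\mathcal B$. The function may depend on $v$, $z$ and further variables. The maps $0$ and $v_a$ are admissible, and admissibility is preserved by composition and by $\equiv$. Lagrange interpolation gives the following rule.

$(*)$ Suppose the Taylor polynomials of degree $\nu$ of $\phi_t$ depend polynomially on $t$, with degree bounded independently of $p$. If $\phi_t$ is admissible for infinitely many $t$, then it is admissible for all real $t$.

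*Step 1: geodesics.* Let $\gamma_t(v_1,v_2)$ be the geodesic with $\gamma_0=v_1$ and $\gamma_1=v_2$, written in normal coordinates at $p$. We claim that $\gamma_t$ is admissible.

First let $0<t<1$. Let $E(y,z)$ be an energy, and let $b\ge0$ be the coefficient of $|z|^2$ in its quadratic part. For $s\in[0,1]$, put

$$F_0=(1-t)d^2(y_1,z)+t\,d^2(y_2,z),\qquad F_1=\frac{F_0+E}{1+b},$$
$$F_s=(1-s)F_0+sF_1,\qquad H_s(y)=\min_zF_s(y,z).$$

The Hessian of $F_s$ in $z$ is at least $2g/(1+b)$. Thus the minimizer $z_s(y)$ is unique and smooth in $(s,y)$. Partial minimization preserves convexity, and for nonexpansive $V$,

$$H_s(Vy)\le F_s(Vy,Vz_s(y))\le H_s(y).$$

In normal coordinates, the coefficient of $|z|^2$ in $F_s$ is $1$. The equation $\partial_zF_s=0$ therefore has the form

$$z=\ell_s(v)+\psi_s(v,z). \tag{7}$$

Here $\ell_s$ is a linear combination of the $v_a$ with scalar coefficients independent of $p$, the term $\psi_s$ vanishes to second order, and both are affine in $s$. Since $z_s=0$ at $v=0$, we get $z_s=\ell_s(v)+O(|v|^2)$. Hence $H_s$ is an energy.

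Iterating (7) shows that the Taylor polynomials of $z_s$ and $H_s$ are polynomial in $s$, with degree bounded in terms of $\nu$. By interpolation, $\partial_sH_s|_{s=0}\in\mathcal B$. This derivative equals $F_1(y,z_0)-H_0(y)$. Consequently

$$E(y,z_0)=(1+b)F_1(y,z_0)-H_0(y)\in\mathcal B.$$

As $z_0=\gamma_t$, the claim holds for $0<t<1$. For every real $t$, the point $\gamma_t$ solves $\partial_zF_0=0$, an equation of the form (7) that is affine in $t$. So $(*)$ gives the claim for all $t$.

*Step 2: linear operations and derivatives.* The map $tv=\gamma_t(0,v)$ is admissible. Hence so is $\frac2t\gamma_{1/2}(tv_1,tv_2)$ for $t\ne0$. Its Taylor polynomials are polynomial in $t$, with value $v_1+v_2$ at $t=0$. By $(*)$, addition is admissible, and so are linear combinations of admissible maps. Applying $(*)$ to $t^{-1}(\phi(v+tu)-\phi(v))$ shows that the derivative $D\phi(v)u$ of an admissible map is admissible.

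*Step 3: curvature.* By interpolation, $\alpha(x,y)=\partial_t\gamma_t(x,y)|_{t=0}$ and $\partial_t^2\gamma_t(x,y)|_{t=0}=-\Gamma_x(\alpha,\alpha)$ are admissible. We have $\alpha=y-x$ up to terms of order at least two. Starting from $y=x+u$ and repeating the substitution $y\mapsto y+u-\alpha(x,y)$ a total of $\nu$ times gives an admissible $y(x,u)$ with $\alpha(x,y(x,u))\equiv u$. Thus $\Gamma_x(u,u)$ is admissible, and by polarization so is $\Gamma_x(u,v)$.

The coordinate formulas for $R$ and its covariant derivatives use only $\Gamma$, directional derivatives, compositions and linear combinations. Setting $x=0$ in them and composing, we find that every monomial is admissible. Finally, $|z|^2=d^2(p,\exp_pz)$ belongs to $\mathcal B$, so

$$\langle w,w'\rangle=\tfrac14\big(|w+w'|^2-|w-w'|^2\big)\in\mathcal B.\qquad\square$$

From now on, $q=(k+2)!$.

**Lemma 2.** *Suppose $\kappa(p)\le k$. If an orthogonal transformation $S$ of a subspace $W\subset T_pM$ preserves the restrictions to $W$ of all curvature forms of degree at most $k+2$, then $S^q=\mathrm{id}$.*

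*Proof.* Otherwise $S$ rotates some plane $\Pi$ by an angle $\theta$ with $e^{iq\theta}\ne1$. Evaluate a form of degree at most $k+2$ on vectors of $\Pi$, all rotated by an angle $t$. The result is a trigonometric polynomial in $t$, of degree at most $k+2$, with period $\theta$. Since $e^{ij\theta}\ne1$ for $1\le j\le k+2$, it is constant. This gives $\kappa(p,\Pi)>k$, a contradiction. $\square$

The next lemma rests on the classical fact that nonexpansive mappings act isometrically on their limit sets; compare [5].

**Lemma 3.** *Let $V$ be a nonexpansive self-mapping of a nonempty compact convex set $C$. There are $p\in C$ and an orthogonal transformation $S$ of a subspace of $T_pM$, preserving all curvature forms, with the following property: if $S^l=\mathrm{id}$ for some $l\ge1$, then $\{V^{ln}y\}_n$ converges for every $y\in C$.*

*Proof.* By the Arzelà–Ascoli theorem, the cluster points of $\{V^n\}$ form a compact semigroup, which contains an idempotent $P$. The set $Q=\operatorname{Fix}P=P(C)$ is convex and $V$-invariant, and it contains a fixed point $p$ of $V$. For every energy $E$ and every tuple $Y$ in $Q$,

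$$E(Y)\ge E(VY)\ge E(PY)=E(Y).$$

In particular, $V$ is isometric on $Q$. So $S=\exp_p^{-1}\circ V\circ\exp_p$ satisfies $S(tv)=tSv$ for $v\in\exp_p^{-1}Q$ and $t\in[0,1]$. Apply Proposition 2, with $\nu=m$, to the points $p,\exp_p(tv_1),\dots,\exp_p(tv_m)$, and let $t\to0$. It follows that $S$ preserves every curvature form on $\exp_p^{-1}Q$, including $g$. Hence $S$ extends to an orthogonal transformation of the span of this set, which preserves the forms by multilinearity.

If $S^l=\mathrm{id}$, then $V^l$ fixes $Q$ pointwise, so $\{V^{ln}y\}$ is Fejér monotone with respect to $Q$. Also $d(V^ny,Q)$ decreases to $0$, since $Py\in Q$. Convergence follows. $\square$

**Lemma 4.** *Suppose $\kappa\le k$ on the compact convex set $C$. There is a constant $b_0$ with the following property. If $V:C\to C$ is nonexpansive, $y_j=V^jy_0$, $d(y_0,y_1)\le r\le\operatorname{diam}C$ and $Nr^k\ge b_0$, then*

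$$2d(y_N,y_{N+q})\le d(y_0,y_{2q})+r/4. \tag{8}$$

*Proof.* Suppose there is a sequence of counterexamples with $Nr^k\to\infty$. All limits below are taken along a subsequence of it.

By Lemmas 2 and 3, the continuous functions $(V,y)\mapsto d(V^Ny,V^{N+q}y)$ decrease to zero on a compact space. By Dini's theorem they do so uniformly. The failure of (8) gives $r<8d(y_N,y_{N+q})$, so $r\to0$.

Put $l=\max(2q,D)$ and $Y_j=(y_j,\dots,y_{j+l})$. Consider the finitely many functions $I(Y_j)$ obtained by evaluating a form of degree at most $k+2$ at vectors $\exp_{y_j}^{-1}y_{j+a}$, $1\le a\le l$, with repetitions allowed. Apply Proposition 2 with $\nu=k+2$ to each, and let $E$ be the sum of all the resulting energies.

Since $0\le E(Y_0)\le cr^2$, some $j<N$ satisfies $E(Y_j)-E(Y_{j+1})\le cr^2/N$. Every summand of $E$ is nonincreasing along the orbit. Therefore, for all these functions $I$,

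$$|I(Y_j)-I(Y_{j+1})|\le cr^2/N+cr^{k+3}=o(r^{k+2}). \tag{9}$$

We may assume that $y_j\to p\in C$ and $r^{-1}\exp_{y_j}^{-1}y_{j+a}\to\xi_a\in T_pM$ for $0\le a\le l+1$. Then $r^{-1}\exp_{y_{j+1}}^{-1}y_{j+1+a}\to\xi_{a+1}-\xi_1$. Put $\zeta_a=\xi_{a+1}-\xi_a$. By (9) and multilinearity, the assignment $\zeta_a\mapsto\zeta_{a+1}$, $0\le a<l$, preserves all forms of degree at most $k+2$. In particular, it defines a linear isometry $S$ on $W=\operatorname{span}(\zeta_0,\dots,\zeta_{l-1})$.

As $l\ge D$, some $\zeta_a$ with $a\le l$ is a combination of its predecessors. Applying $S$ repeatedly gives $\zeta_l\in W$, so $S$ maps $W$ onto itself. By Lemma 2, $S^q=\mathrm{id}$, and therefore $\xi_{2q}=2\xi_q$.

On the other hand, nonexpansiveness and the failure of (8) give $2d(y_j,y_{j+q})>d(y_j,y_{j+2q})+r/4$. In the limit, $2|\xi_q|\ge|\xi_{2q}|+1/4$, a contradiction. $\square$

**Lemma 5.** *Suppose $\kappa\le k$ on the compact convex set $C$. Let $U:C\to C$ be nonexpansive, and let $x_j=U^jx_0$ satisfy $d(x_j,x_{j+1})\le bj^{-1/2}$ for $j\ge1$. Then*

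$$d(x_j,x_{j+m})\le c\,(m/j)^{1/k}\qquad(j,m\ge1),$$

*where $c$ depends only on $M$, $C$, $k$ and $b$.*

*Proof.* The function $\phi(j,m)=d(x_j,x_{j+m})$ is bounded and nonincreasing in $j$. Fix $n$, and choose $1\le j\le n$ and $m\ge1$ maximizing $\Theta=\phi(j,m)(j/m)^{1/k}$. We must bound $\Theta$ independently of $n$.

If $j\le m$, then $\Theta\le\operatorname{diam}C$. If $m\le20^kq$, then $\Theta\le mbj^{1/k-1/2}\le20^kqb$. Assume that neither case holds and that $r=\phi(j,m)>0$. Put

$$\mu=\lfloor m/q\rfloor,\qquad j'=\lceil j/2\rceil,\qquad N=\lfloor(j-j')/\mu\rfloor\ge j/(2m).$$

By maximality, and since $k\geq3$,

$$\phi(j',\mu)\le r,\qquad \phi(j',2q\mu)\le4^{1/k}r\le1.6\,r,$$
$$\phi(j'+N\mu,q\mu)\ge\phi(j,q\mu)\ge r-\phi(j,m-q\mu)\ge\big(1-(q/m)^{1/k}\big)r\ge0.95\,r.$$

Thus (8) fails for $V=U^\mu$ and $y_0=x_{j'}$. By Lemma 4, $Nr^k<b_0$, and so $\Theta^k=r^kj/m\le2b_0$. $\square$

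Extend the parameters $a_i$ of (4) periodically, and put

$$u_0=x_0,\qquad u_{i+1}=T_{a_i}u_i,\qquad e_i=d(u_i,Tu_i).$$

Then $x_n=u_{nL}$. For every $u$ and $a\in[0,1]$,

$$d(T_au,TT_au)\le d(T_au,Tu)+d(u,T_au)=d(u,Tu), \tag{10}$$

so $\{e_i\}$ is nonincreasing. Let $\theta_i$ be the turning angle at $u_{i+1}$ of the geodesic polygon $u_0u_1u_2\dots$

**Lemma 6.** *If $e_{i+L}>0$, then $\theta_i^2\le c\big(\log(e_i/e_{i+L})+e_i^2\big)$.*

*Proof.* Put $\eta=1-e_{i+L}/e_i\le\log(e_i/e_{i+L})$. We may assume that $\eta$ and $e_i$ are small.

If $a_i<1$, then $\theta_i$ is the angle at $u_{i+1}$ between $Tu_i$ and $Tu_{i+1}$. Since $d(Tu_i,Tu_{i+1})\le a_ie_i$, inequality (6) gives

$$2(1-a_i)e_ie_{i+1}(1-\cos\theta_i)\le a_i^2e_i^2-\big(e_{i+1}-(1-a_i)e_i\big)^2\le2\eta e_i^2,$$

which suffices.

For the case $a_i=1$, put $F(u,b)=d(T_bu,TT_bu)$. We claim that, for $0<b<1$ and $0\le\delta<1$,

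$$F(Tu,b)\ge(1-\delta)d(u,Tu)\ \Longrightarrow\ F(u,b/2)\ge\Big(1-2\delta-\frac{\delta}{1-b}\Big)d(u,Tu). \tag{11}$$

Rescale so that $d(u,Tu)=1$, and put $y=T_b(Tu)$ and $z=T_{b/2}u$. By (10), $1-\delta\le d(Tu,T^2u)\le1$. Also $d(Tz,Tu)\le b/2$ and $d(Tz,T^2u)\le1-b/2$. Then (5) gives $d^2(Tz,y)\le b^2/4+2b\delta$, so $d(Tz,y)\le b/2+2\delta$. By convexity and $d(T^2u,Ty)\le b$,

$$1-\delta\le d(y,Ty)\le(1-b)d(Tu,Ty)+b^2.$$

Combining these estimates,

$$1+b-\frac\delta{1-b}\le d(Tu,Tz)+d(Tz,T^2z)+d(T^2z,Ty)\le b+2\delta+d(z,Tz).$$

This proves (11).

Now let $a_i=1$, and let $l<L$ be the least positive integer with $a_{i+l}<1$. Then $u_{i+l}=T^lu_i$ and $F(u_{i+l},a_{i+l})\ge(1-\eta)e_i$. Applying (11) $l$ times, we find that $z=T_bu_i$, with $b=2^{-l}a_{i+l}$, satisfies $d(z,Tz)\ge(1-c\eta)e_i$.

We have $d(z,u_{i+1})=(1-b)e_i$ and $(b-c\eta)e_i\le d(u_{i+1},Tz)\le be_i$. Normal coordinates at $u_{i+1}$ distort these distances by a factor $1+O(e_i^2)$. Hence the angle at $u_{i+1}$ between $z$ and $Tz$ is at least $\pi-c\sqrt{\eta+e_i^2}$. Moreover, $d(Tz,Tu_{i+1})\le(1-b)e_i$ and $e_{i+1}\ge(1-\eta)e_i$. By (6), the angle at $u_{i+1}$ between $Tz$ and $Tu_{i+1}$ is at most $c\sqrt\eta$. The triangle inequality for angles completes the proof. $\square$

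*Proof of Theorem 1, part 1.* Let $p$ be a fixed point of $T$. By (5),

$$d^2(u_{i+1},p)\le d^2(u_i,p)-a_i(1-a_i)e_i^2.$$

Since $\{e_i\}$ is nonincreasing and each period contains an $a_i<1$, we get $\sum e_i^2\le c$. Thus $\varepsilon_n:=d(x_n,Tx_n)\le cn^{-1/2}$. The mapping in (4) is nonexpansive and $d(x_n,x_{n+1})\le L\varepsilon_n$, so Lemma 5 applies.

Suppose that $n$ is large and $\varepsilon_{3n}>\varepsilon_n/3$. Lemma 6 gives $\sum_{i=nL}^{2nL-1}\theta_i^2\le c$. Let $m=\lfloor\delta\sqrt n\rfloor$, where $\delta>0$ is a small constant. By the pigeonhole principle, on some part of the polygon from $x_j$ to $x_{j+m}$, with $n\le j\le2n-m$, we have $\sum\theta_i^2\le cm/n$. By the Cauchy–Schwarz inequality, $\sum\theta_i\le c\delta\le1/2$ on this part.

Parametrize this part by arc length. The distance from $x_j$ has initial slope $1$ and is convex on each edge. Its slope drops by at most $\theta_i$ at the vertex $u_{i+1}$. Hence the slope stays at least $1/2$, and

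$$\tfrac12m\,(a_0+\dots+a_{L-1})\,\varepsilon_{3n}\le d(x_j,x_{j+m})\le c\,(m/n)^{1/k}.$$

After enlarging $c$ to cover small $n$, we have shown that

$$\varepsilon_{3n}\le\max\big\{\varepsilon_n/3,\ c\,n^{-\frac12-\frac1{2k}}\big\}\qquad(n\ge1).$$

As $\frac12+\frac1{2k}<1$, induction over the powers of $3$ and the monotonicity of $\varepsilon_n$ give the result. $\square$

*Proof of Theorem 1, part 2.* We construct a thin convex set carrying a nonexpansive flow that is almost a rotation. Work in normal coordinates at $p$, and choose $\Pi$ with $\kappa(p,\Pi)\ge k$. Put $h=(k+2)/2$. All curvature forms of degree less than $2h$ are rotation invariant on $\Pi$.

*Step 1: extension of the rotations.* Let $F_i$ be the span of the values on $\Pi$ of the monomials of degree at most $i$, with $F_0=0$. For integers $1\le i<h$, let $W_i$ be the orthogonal complement of $F_{i-1}$ in $F_i$. Let $W_h$ be the orthogonal complement of their sum in $T_pM$; the index $h$ may be a half-integer. Denote the orthogonal projections by $\pi_i$. Note that $W_1=\Pi$.

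For a rotation $S$ of $\Pi$, consider the rule $w(v_1,v_2,\dots)\mapsto w(Sv_1,Sv_2,\dots)$ on monomials of degree less than $h$. It preserves inner products, so it defines an orthogonal transformation of their span. Extend it by the identity on $W_h$. We obtain a one-parameter orthogonal group $e^{t\Omega}$ that preserves each $W_i$ and rotates $\Pi$ with unit speed.

For vectors $v_a\in W_{i_a}$, two facts hold.

(a) A monomial $w(v_1,\dots,v_m)$ has no component in $W_i$ if $i>\sum i_a$. Indeed, in this case it lies in $F_{\sum i_a}$.

(b) If $\sum i_a<2h$, then $I(e^{t\Omega}v_1,\dots,e^{t\Omega}v_m)$ is independent of $t$ for every curvature form $I$. If all $i_a<h$, this follows by expanding the $v_a$ in monomials. Otherwise one index equals $h$ and the others have sum less than $h$, so the expression vanishes by Lemma 1 and (a).

*Step 2: the convex set.* For $0<r\le1$, introduce the Euclidean norm

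$$\|v\|^2=\sum_ir^{-2i}|\pi_iv|^2,$$

with inner product $\langle\!\langle\cdot,\cdot\rangle\!\rangle$. All constants below are independent of $r$. We have $|v|\le r\|v\|$ and $\|v\|\le r^{-h}|v|$.

By (a), each monomial has uniformly bounded multilinear norm with respect to $\|\cdot\|$. Apply Lemma 1 to the Taylor terms of total degree less than $2h$, and bound the remainders by the two preceding inequalities. It follows that $G_x^{-1}$, $\Gamma_x$ and their first derivatives are uniformly bounded in this norm on $\{\|x\|\le1\}$.

Let $f(x)=\frac12\|x\|^2$. There is therefore a constant $0<\epsilon\le1/2$ such that

$$\operatorname{Hess}f(v,v)=\|v\|^2-\langle\!\langle x,\Gamma_x(v,v)\rangle\!\rangle\ge\tfrac12\|v\|^2\qquad(\|x\|\le2\epsilon). \tag{12}$$

The set $Q=\{\|x\|\le\epsilon\}$ is geodesically convex. Indeed, the pairs whose joining geodesic lies in $Q$ form a nonempty closed subset of the connected space $Q\times Q$, and this subset is open by (12). For small $r$ we have $Q\subset C$.

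The bounds on $\Gamma$, the geodesic equation and the inverse function theorem also give

$$\exp_xv=x+v+O(\|v\|^2),\qquad \exp_x^{-1}y=y-x+O(\|y-x\|^2) \tag{13}$$

for $x\in Q$ and small $\|v\|$, $\|y-x\|$. Here and in the rest of this proof, vector error terms are measured in $\|\cdot\|$.

*Step 3: the flow.* Consider the Lie derivative of $g_x(v,v)$ along the field $Z(x)=\Omega x$, for $x\in Q$. The Taylor terms of $g_x(v,v)$ are combinations of curvature forms. Expand those of total degree less than $2h$ in the components $\pi_ix$ and $\pi_iv$. By (b), terms whose indices have sum less than $2h$ contribute nothing. The other terms and the Taylor remainder contribute $O(r^{2h}\|v\|^2)$. Thus, for some $b>0$,

$$g(\nabla_vZ,v)\le b\,r^{2h}\|v\|^2\quad\text{on }Q.$$

Define

$$X=Z-2b\,r^{2h}\operatorname{grad}f.$$

By (12), $g(\nabla_vX,v)\le0$ on $Q$. Since $df(Z)=0$, we have $df(X)<0$ on $\partial Q$. The forward flow $\Phi_t$ of $X$ therefore preserves $Q$ and does not increase lengths. As $Q$ is convex, $\Phi_t$ is nonexpansive.

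We have $r^{2h}\operatorname{grad}f=G_x^{-1}\Lambda x$, where $\Lambda=\sum r^{2h-2i}\pi_i$ has norm at most $1$. So $X$ and its derivative are uniformly bounded on $Q$ in the norm $\|\cdot\|$. For $e\in\Pi$,

$$|\langle e,G_x^{-1}\Lambda x\rangle|=r^{2h}\,|\langle\!\langle G_x^{-1}e,x\rangle\!\rangle|\le c\,r^{2h-1}|e|.$$

Since $2h-2=k$, this gives

$$\|\pi_1X(x)-\Omega\pi_1x\|\le c\,r^k. \tag{14}$$

*Step 4: the slow orbit.* Put $\omega=r^k$ and $T=\Phi_\omega\circ P_Q$, a nonexpansive self-mapping of $C$. For $x\in Q$ and $a\in(0,1]$ we have $T_ax\in Q$, and by (13),

$$T_ax=x+a\omega X(x)+O(\omega^2). \tag{15}$$

By (14), $\pi_1T_ax=\pi_1x+a\omega\Omega\pi_1x+O(\omega^2)$. As $\Omega$ is skew, $\|\pi_1T_ax\|\ge\|\pi_1x\|-c\omega^2$.

Choose $r$ so that $\omega=\delta/\sqrt n$, with $\delta>0$ a small constant, and choose $x_0\in\Pi$ with $\|x_0\|=\epsilon$. Then $\|\pi_1x_n\|\ge\epsilon-cL\delta^2\ge\epsilon/2$. For large $n$, (6) yields

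$$d(x_n,Tx_n)\ge|\pi_1(Tx_n-x_n)|\ge r\big(\tfrac12\epsilon\omega-c\omega^2\big)\ge\tfrac14\epsilon\,\omega^{1+1/k}.$$

This is the required bound. $\square$

**Remark 1.** If $\kappa(p)<\infty$, upper semicontinuity shows that both parts of Theorem 1 apply, with $k=\kappa(p)$, to all sufficiently small closed balls centred at $p$. The mapping constructed in part 2 depends on $n$, as is usual for worst-case bounds.

We next estimate $\kappa$. The lower bound adapts a topological argument for round plane sections of polynomials, which goes back to Gromov; see [6, 16]. The genericity argument uses jet transversality, as in [14].

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

1. *On every Hadamard manifold of dimension $D\geq2$, we have $\kappa\ge c_1\log D$. If $D\ge3$, then $\kappa\ge4$.*
2. *Among complete metrics of negative sectional curvature on $\mathbb R^D$, $D\ge2$, with the Whitney $C^\infty$ topology, there is an open dense set of metrics for which:*

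   *(a) $\kappa\le c_2\log D$ everywhere;*

   *(b) $\kappa=4$ everywhere if $D=3$;*

   *(c) for every nonexpansive self-mapping $T$ of a closed convex set, with $\operatorname{Fix}T\ne\emptyset$, and every initial point $x$, the sequence $\{T^{2n}x\}$ converges, and the midpoints of $T^nx$ and $T^{n+1}x$ converge to a fixed point.*

*Proof.* 1. For an orthonormal basis $e_1,e_2$ of $\Pi$, put $z=e_1+ie_2$. This identifies the Grassmannian of oriented planes with the quadric $\{z\cdot z=0\}\subset\mathbb{CP}^{D-1}$, of complex dimension $D-2$.

A form is rotation invariant on $\Pi$ exactly when its complexification vanishes on all strings of $z$ and $\bar z$ containing unequal numbers of each. Every such expression is a continuous section of a nonzero power of the hyperplane bundle. The Euler class of a sum of at most $D-2$ such bundles is a nonzero multiple of a nonvanishing power of the rational hyperplane class. Hence any collection of at most $D-2$ of these sections has a common zero.

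Forms of degree $m$ are encoded by rooted plane trees with fewer than $2m$ vertices, and there are at most $16^m$ such trees. So the forms of degree at most $k+1$ give at most $64^{k+1}$ sections. Thus $\kappa\ge k$ whenever $64^{k+1}\le D-2$. Together with $\kappa\ge3$, this proves the logarithmic bound.

The only form of degree five comes from $\nabla R$. Its restriction to $\Pi$ vanishes when the single section $\langle(\nabla_zR)(e_1,e_2)e_1,e_2\rangle$ does. Hence $\kappa\ge4$ if $D\ge3$.

2. Completeness and negative curvature are open conditions in the Whitney topology. We use the following consequence of Thom's jet transversality theorem [9]. If a semialgebraic set of finite jets of metrics has codimension greater than $D$, then the metrics whose jets avoid its closure at every point form an open dense set.

The conditions we wish to exclude are semialgebraic and invariant under linear changes of coordinates, and planes depend on $2D-4$ parameters. We may therefore fix $g(0)=\mathrm{id}$ and $\Pi=\operatorname{span}(e_1,e_2)$, and show that each condition has codimension at least $3D-3$.

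Put $H=e_1^\perp$. Add to $g$ a tensor $\tau$ with no $dx_1$ components, whose coefficients are homogeneous of degree $j+2$. This leaves the derivatives of $R$ of order less than $j$ unchanged at $0$. For $v,w\in H$, the coordinate formula for curvature shows that $\langle(\nabla^j_{v_1,\dots,v_j}R)(e_1,v)e_1,w\rangle$ changes at $0$ by

$$\pm\tfrac12\,\partial_{v_1}\cdots\partial_{v_j}\partial_1^2\,\tau(v,w). \tag{16}$$

(a) For $u,v\in H$ and $j\ge1$, put $B_j(u,v)=(\nabla^j_{e_1,\dots,e_1,u}R)(e_1,v)e_1\in H$. Take $\tau=x_1^{j+1}\beta(x',\cdot,\cdot)$ in (16), where $x'$ is the $H$-component of $x$. In this way we can add to $\langle B_j(u,v),w\rangle$ any trilinear form on $H$ that is symmetric in $v,w$. Consequently, once the lower jet and a subspace $W\subset H$ are fixed, the Taylor coefficients of degree $j+2$ map affinely onto the possible values of $B_j$ in $\operatorname{Hom}(W\otimes W,H/W)$.

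Build a list of independent vectors in $H$, starting with $e_2$. At stage $j$, examine in a fixed order the vectors $B_j(u,v)$, where $u,v$ belong to the list at the start of that stage. Append each vector that is independent of the current list, and otherwise record a failure. Stop as soon as the list has $\lceil D/2\rceil$ members.

Given all earlier data, a failure imposes at least $\lfloor D/2\rfloor$ independent affine conditions. Put $j_0=6+\lceil\log_2\log_2D\rceil$. The jets with at least six failures by stage $j_0$ therefore have codimension at least $6\lfloor D/2\rfloor\ge3D-3$.

A completed stage without failure increases the size of the list from $s$ to $s+s^2$. So for all other jets the construction stops by stage $j_0$. The vectors obtained are values on $\Pi$ of monomials. Their degrees after stage $j$ are at most $l_j$, where $l_0=1$ and $l_j=2l_{j-1}+j+1\le4\cdot2^j$.

Consider the numbers $\langle B_j(u,e_2),e_2\rangle$, for $u$ in the final list and $j_0<j\le j_0+12$. They are values on $\Pi$ of forms of degree $O(\log D)$. For each $u$, six of these degrees are odd. If $\kappa(0,\Pi)>c_2\log D$ with $c_2$ large enough, invariance under rotation by $\pi$ forces all the numbers of odd degree to vanish. By (16), these are $6\lceil D/2\rceil\ge3D$ independent conditions. This proves (a).

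(b) For $v\in\Pi$, put $K_j(v)=\langle(\nabla^j_{v,\dots,v}R)(e_1,e_2)e_1,e_2\rangle$. Taking $\tau=\varphi(x_1,x_2)\,dx_2^2$ in (16) shows that, given the lower jet, $K_j$ can be any binary form of degree $j$.

Suppose $D=3$ and $\kappa(0,\Pi)\ge5$. Then

$$|R(e_1,e_2)v|^2=K_0^2|v|^2+\langle R(e_1,e_2)v,e_3\rangle^2$$

is rotation invariant on $\Pi$. Hence $\langle R(e_1,e_2)v,e_3\rangle=0$ on $\Pi$, which gives two independent conditions on the 2-jet. Also $K_1=0$, and $K_2$ is a multiple of $|v|^2$. These give two conditions at each of the next two orders. The total is $6=3D-3$. So generically $\kappa\le4$, and part 1 gives equality.

(c) Suppose a rotation $S_\theta$ of $\Pi$ by an angle $\theta\notin\pi\mathbb Z$ preserves all curvature forms of degree at most $3D+2$. Then $K_j(S_\theta e_1)=K_j(e_1)$ for $1\le j\le3D-2$. For fixed $\theta$ these conditions are independent. Allowing $\theta$ to vary leaves codimension at least $3D-3$, so generically no such rotation exists on any tangent plane.

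Intersect the domain of $T$ with a closed ball that is centred at a fixed point and contains $x$. The transformation $S$ of Lemma 3 has only real eigenvalues, so $S^2=\mathrm{id}$. Thus $T^{2n}x\to y$ and $T^{2n+1}x\to Ty$, where $T^2y=y$. A nonexpansive mapping that interchanges $y$ and $Ty$ fixes their midpoint. $\square$

**Corollary 1.** *Take a metric as in part 2 of Theorem 2, a compact convex set $C$ with nonempty interior, and a scheme (4). Then, for large $n$,*

$$c^{-1}n^{-\frac12-\frac1{2c_1\log D}}\le\rho_n(C)\le c\,n^{-\frac12-\frac1{2c_2\log D}}.$$

*If $D=3$, then $\rho_n(C)\asymp n^{-5/8}$.*

**Example 1.** On a surface with Gaussian curvature $K$, we have $\kappa(p)=3$ exactly when $dK_p\ne0$. The complete metric

$$ds^2=dx^2+(1+e^x)^2dy^2$$

on $\mathbb R^2$ has $K=-e^x/(1+e^x)$, so $\kappa\equiv3$. On every compact convex set with nonempty interior, both (2) and (3) have worst-case residual of exact order $n^{-2/3}$.

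In $\mathbb H^3$, the space used in [10], every rotation of a tangent plane extends to an isometry. Hence $\kappa\equiv\infty$. By Theorem 1, no scheme (4) has a worst-case exponent larger than $1/2$ on a set with nonempty interior there.

We now turn to the inclusion problem $0\in A(x)$ and the proximal point algorithm [11]

$$x_{n+1}=J^A_\lambda x_n,\qquad\lambda>0\text{ fixed}.$$

Let $\sigma_n(C)$ be the supremum of $d(x_n,x_{n+1})$ over all $x_0\in C$ and all monotone fields $A$ whose domain lies in $C$ and whose resolvent $J^A_\lambda$ is defined throughout $C$. The number $d(x_n,x_{n+1})/\lambda$ is the norm of the element of $A(x_{n+1})$ produced by the algorithm.

**Theorem 3.** *Theorem 1 and Corollary 1 hold with $\sigma_n(C)$ in place of $\rho_n(C)$.*

*Proof.* Put $s_j=d(x_j,x_{j+1})$, a nonincreasing sequence. The resolvent has a fixed point $p\in C$, and $0\in A(p)$. Monotonicity and (6) give

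$$d^2(x_{j+1},p)+s_j^2\le d^2(x_j,p).$$

So $s_j\le cj^{-1/2}$, and Lemma 5 applies when $\kappa\le k$ on $C$.

If $s_{j+1}>0$, monotonicity at $x_{j+1}$ and $x_{j+2}$ shows that the turning angle at $x_{j+1}$ satisfies $\cos\theta_j\ge s_{j+1}/s_j$. Hence $\theta_j^2\le2\log(s_j/s_{j+1})$. With this estimate in place of Lemma 6, the proof of part 1 of Theorem 1 applies to the polygon $x_0x_1x_2\dots$ and gives the upper bound.

For the lower bound, take $Q$, $f$, $X$ and $\omega$ from the proof of part 2. Let $N_Q$ be the normal cone of $Q$. It equals $\{0\}$ in the interior and $\{t\operatorname{grad}f:t\ge0\}$ on the boundary, and it is empty outside $Q$. The field

$$A=\lambda^{-1}(-\omega X+N_Q)$$

is monotone. For $x\in C$, Brouwer's theorem gives a fixed point of the self-mapping

$$y\mapsto P_Q\exp_y\big(\exp_y^{-1}x+\omega X(y)\big)$$

of $Q$. At this point, $\exp_y^{-1}x+\omega X(y)\in N_Q(y)$, so $y=J^A_\lambda x$. Thus the resolvent is defined throughout $C$.

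If $x\in Q$ and $y\in\partial Q$, then $df(\exp_y^{-1}x+\omega X(y))<0$, which is impossible for a normal vector. So for $x\in Q$ the point $y$ is interior, and $x=\exp_y(-\omega X(y))$. By (13),

$$J^A_\lambda x=x+\omega X(x)+O(\omega^2)$$

in the norm $\|\cdot\|$. This is (15) with $a=1$, and Step 4 of that proof gives the lower bound. $\square$

## 4 Conclusions

For one nonexpansive mapping and constant parameters, the Mann, PJ and proximal point iterations obey the same worst-case bounds on a compact convex subset of a Hadamard manifold. When the order of symmetry has a finite maximum $k$ attained in the interior, their exact exponent is $\frac12+\frac1{2k}$. The classical exponent $1/2$ is therefore not the true one for generic negatively curved metrics, although the gain tends to zero as the dimension grows.

The constants depend on the set, and those in the upper bounds come from a compactness argument. The results concern residuals rather than distances to a solution. They do not cover nonperiodic parameters or the scheme of [10] with two different mappings. Nor are they lower bounds for all algorithms: anchored methods of Halpern type have residual $O(1/n)$ in every Hadamard space (see [7] and the references there).

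## References

[1] J.-B. Baillon, R.E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Dekker, New York, 1996, 51–81.

[2] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.* **29** (1978), 329–345.

[3] M.R. Bridson, A. Haefliger, *Metric Spaces of Non-positive Curvature*, Springer, Berlin, 1999.

[4] R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.* **199** (2014), 757–772.

[5] C.M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, *J. Funct. Anal.* **13** (1973), 97–106.

[6] V.L. Dol'nikov, R.N. Karasev, Dvoretzky type theorems for multivariate polynomials and sections of convex bodies, arXiv:1009.0392.

[7] K.R. Foglia, V. Colao, On the rate of asymptotic regularity of iterative methods for nonexpansive mappings in CAT(0) spaces and hyperbolic optimization, arXiv:2510.25363.

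[8] G. Gu, J. Yang, Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems, arXiv:1904.05495.

[9] M.W. Hirsch, *Differential Topology*, Springer, New York, 1976.

[10] M. Khan, M. Abbas, C. Ciobanescu, Convergence analysis of an iterative algorithm for generalized nonexpansive mappings in Hadamard manifolds, 2026.

[11] C. Li, G. López, V. Martín-Márquez, Monotone vector fields and the proximal point algorithm on Hadamard manifolds, *J. Lond. Math. Soc.* **79** (2009), 663–683.

[12] C. Li, G. López, V. Martín-Márquez, Iterative algorithms for nonexpansive mappings on Hadamard manifolds, *Taiwan. J. Math.* **14** (2010), 541–559.

[13] C. Li, G. López, V. Martín-Márquez, J.H. Wang, Resolvents of set-valued monotone vector fields in Hadamard manifolds, *Set-Valued Var. Anal.* **19** (2011), 361–383.

[14] A. Lytchak, A. Petrunin, About every convex set in any generic Riemannian manifold, arXiv:2103.15189.

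[15] W.R. Mann, Mean value methods in iteration, *Proc. Am. Math. Soc.* **4** (1953), 506–510.

[16] V.D. Milman, A few observations on the connections between local theory and some other fields, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1317**, Springer, Berlin, 1988, 283–289.

[17] T. Murphy, F. Wilhelm, Random manifolds have no totally geodesic submanifolds, *Michigan Math. J.* **68** (2019), 323–335.

[18] T. Sakai, *Riemannian Geometry*, American Mathematical Society, Providence, RI, 1996.
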